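# Third-order exponential inequalities when the weights depend on the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rio (2015) bounded the log-Laplace transform of a weighted sum of independent variables, bounded on the right, by a cubic polynomial. We extend this bound, with the same constants, to nonlinear functions of independent variables. The weights then depend on the sample, and we assume almost sure bounds on the two sums which define the polynomial. The inequalities of Hoeffding and of Kearns and Saul extend likewise. All three follow from an Efron–Stein inequality for the log-Laplace transform, which is an equality only for sums. For functions of two-valued variables, we also bound the truncated moments of order 9/2 by those of a signed Airy law and of a Poisson law. The cubic coefficient in this second result is Rio's when each value has probability at least $(3-\sqrt3)/6$, and may be larger otherwise.

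**Keywords:** Hoeffding's inequality; Kearns–Saul inequality; Efron–Stein inequality; Weighted sums; Airy function.

**AMS MSC 2010:** 60E15.

## 1 Introduction and previous results

This paper deals with the upper deviations of an integrable random variable $Z=f(X_1,\dots,X_n)$, where the $X_k$ are independent and take values in arbitrary measurable spaces. Let $\mathbb E_k$ and $\operatorname{Var}_k$ denote the mean and the variance with respect to $X_k$ alone. Our basic condition is

$$Z-\mathbb E_kZ\le c_k\quad\text{and}\quad \operatorname{Var}_kZ=c_k^2v_k\quad\text{almost surely},\tag{1.1}$$

where $c_k$ and $v_k$ are nonnegative functions of $(X_j)_{j\ne k}$. The model case is the weighted sum $\sum_kc_kX_k$, with deterministic positive weights and centered variables $X_k\le1$ of variance $v_k$.

We begin with this case. By Bennett (1962), a centered variable $X\le1$ of variance $v$ satisfies

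$$\log\mathbb Ee^{tX}\le\ell_v(t):=\log\big(ve^t+e^{-vt}\big)-\log(1+v)\quad\text{for }t>0.\tag{1.2}$$

Hoeffding (1963) showed that $\ell_v(t)$ is concave in $v$. His results, and those of Kearns and Saul (1998), also give

$$\ell_v(t)\le\varphi(v)t^2/4,\quad\text{where }\varphi(v)=\frac{1-v^2}{\log(1/v)}\text{ if }v<1,\quad\varphi(v)=2v\text{ if }v\ge1.\tag{1.3}$$

Rio (2015) introduced the least nonnegative constant $\gamma(v)$ such that

$$\ell_v(t)\le vt^2/2+\gamma(v)t^3/6\quad\text{for all }t>0.\tag{1.4}$$

It vanishes for $v\ge1$ and equals $v(1-v)$ on $[2-\sqrt3,1]$. For a weighted sum he deduced that

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le h(t):=Vt^2/2+Kt^3/6,\tag{1.5}$$

with $V=\sum_kc_k^2v_k$ and $K=\sum_kc_k^3\gamma(v_k)$. Unlike Bennett's inequality, (1.5) does not involve the largest weight.

Now let $f$ be nonlinear, and set

$$\Lambda_k(t)=\log\mathbb E_k\exp\big(t(Z-\mathbb E_kZ)\big).$$

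The martingale method (see McDiarmid (1998)) bounds the left side of (1.5) by $\sum_k\|\Lambda_k(t)\|_\infty$. This is of little use when every variable can carry a large weight, but only a few can do so at the same time. The entropy method puts the supremum outside the sum. For bounded $Z$, Theorems 1 and 6 of Maurer (2012) give

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le t\int_0^t\Big\|\sum_k\big(s\Lambda_k'(s)-\Lambda_k(s)\big)\Big\|_\infty\frac{ds}{s^2}.\tag{1.6}$$

Maurer derives two classical bounds from (1.6). If the squares of the $n$ one-variable ranges of $Z$ always add up to at most $R$, then

$$\mathbb P(Z-\mathbb EZ>x)\le\exp(-2x^2/R).\tag{1.7}$$

If $c_k\le b$ and $\sum_kc_k^2v_k\le V$, then, with $g(u)=(1+u)\log(1+u)-u$,

$$\mathbb P(Z-\mathbb EZ>x)\le\exp\big(-b^{-2}Vg(bx/V)\big).\tag{1.8}$$

Related results for Bernoulli variables are due to Bobkov and Ledoux (1998) and to Bobkov, Götze and Houdré (2001). Random or averaged variance terms are treated by Boucheron, Lugosi and Massart (2003), Maurer (2019), and Kuzborskij and Szepesvári (2019).

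However, (1.3) and (1.4) do not follow from bounds on $s\ell_v'-\ell_v$ with the same constants. It is therefore natural to ask whether (1.5) survives, with the function $\gamma$ itself, when the weights depend on the sample and one only knows almost sure bounds on the sums $V$ and $K$.

In Section 2 we show that it does, by proving that the left side of (1.6) is at most $\|\sum_k\Lambda_k(t)\|_\infty$. We have not found this inequality in the literature. Its left side is a reverse relative entropy, and a tensorization of that quantity is also the tool of Eshima, Esposito and Paudice (2026), who study heavy-tailed functions. In Section 3 we measure the gain over (1.6) for small values of $v$.

In Section 4 we go beyond the Laplace transform, for two-valued variables. For sums, comparisons of truncated moments go back to Eaton (1974) and Pinelis (1994). Bentkus (2004) and Pinelis (2007, 2014) obtained such comparisons for skewed summands. For skewed summands with unequal weights, their comparison laws have a larger variance or a larger third moment than the sum. Our comparison matches three moments when the $v_k$ lie in $[2-\sqrt3,1]$, and it covers nonlinear functions. The price is the exponent $9/2$ in place of $2$ or $3$. Section 5 gives an example.

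## 2 The main inequality

Our main result states that the log-Laplace transform obeys the same rule as the variance in the Efron–Stein inequality, with a supremum in place of the mean.

**Theorem 2.1.** *Let $Z$ be an integrable function of independent variables $X_1,\dots,X_n$. For any real $t\neq0$,*

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le\Big\|\sum_{k=1}^n\Lambda_k(t)\Big\|_\infty.\tag{2.1}$$

*When the right side is finite, equality holds if and only if $Z$ is almost surely a sum $\sum_kf_k(X_k)$.*

**Corollary 2.2.** *Assume (1.1). Let $V,\Phi,v>0$ and $K\ge0$ be constants, and let $x>0$.*

*(a) If $\sum_kc_k^2v_k\le V$ and $\sum_kc_k^3\gamma(v_k)\le K$ almost surely, then (1.5) holds for all $t>0$. Consequently*

$$\mathbb P(Z-\mathbb EZ\ge x)\le e^{-h^*(x)},\qquad h^*(x)=\frac{(V^2+2Kx)^{3/2}-V^3-3VKx}{3K^2},\tag{2.2}$$

*with $h^*(x)=x^2/(2V)$ if $K=0$, and*

$$\mathbb P\big(Z-\mathbb EZ>x\,(V^{3/2}+Kx/2)^{1/3}\big)\le e^{-x^2/2}.\tag{2.3}$$

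*(b) If $\sum_kc_k^2\varphi(v_k)\le\Phi$ almost surely, then $\mathbb P(Z-\mathbb EZ\ge x)\le e^{-x^2/\Phi}$.*

*(c) If $c_k=1$ and $\sum_kv_k\le nv$ almost surely, then $\mathbb P(Z-\mathbb EZ\ge nx)\le e^{-n\ell_v^*(x)}$, where $\ell_v^*(x)=\sup_{t>0}(tx-\ell_v(t))$.*

**Remark 2.1.** For weighted sums, (a) is Theorem 2.1 of Rio (2015), (b) is the Kearns–Saul inequality and (c) is Theorem 3 of Hoeffding (1963). No constant has changed. For nonlinear $f$, the constant $V$ bounds the Efron–Stein sum and may exceed $\operatorname{Var}Z$.

**Remark 2.2.** Suppose that $X_k\in\{0,1\}$ and $\mathbb P(X_k=1)=p_k\in(0,1)$. Let $D_kf$ be the increment of $f$ when $x_k$ goes from $0$ to $1$. Then $Z-\mathbb E_kZ=D_kf(X)(X_k-p_k)$, and (2.1) reads

$$\mathbb Ee^{t(Z-\mathbb EZ)}\le\max_{x\in\{0,1\}^n}\mathbb E\exp\Big(t\sum_kD_kf(x)(X_k-p_k)\Big).\tag{2.4}$$

Thus, among the functions whose discrete gradient stays in a given set, weighted sums have the largest centered Laplace transform. The set need not be convex.

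**Proof of Theorem 2.1.** Replacing $Z$ by $tZ$, we may take $t=1$. We write $\Lambda_k=\Lambda_k(1)$ and assume that $M=\|\sum_k\Lambda_k\|_\infty$ is finite. The $\Lambda_k$ are nonnegative, hence bounded.

For $S\subset\{1,\dots,n\}$, let $P_S=\prod_{j\notin S}\mathbb E_j$ be the conditional expectation given $(X_j)_{j\in S}$. For $s\in[0,1]$, define the noise operator

$$T_s=\prod_{j=1}^n\big(sI+(1-s)\mathbb E_j\big)=\sum_Ss^{|S|}(1-s)^{n-|S|}P_S.\tag{2.5}$$

Given an ordering $\pi$ of the indices, let $S_k$ be the set of indices which precede $k$, and put $C_\pi=\sum_kP_{S_k}\Lambda_k$.

The terms of $C_\pi$ are conditioned on different variables, so the definition of $M$ does not control $C_\pi$ directly. It does control the mean of $C_\pi$ over all orderings. Such means appear in the Shapley value and in the covariance formula of Chatterjee (2008).

**Lemma 2.3.** *For each $\pi$, we have $\mathbb E\exp(Z-\mathbb EZ-C_\pi)\le1$. Moreover,*

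$$\frac1{n!}\sum_\pi C_\pi=\int_0^1T_s\Big(\sum_k\Lambda_k\Big)ds\le M\quad\text{almost surely}.\tag{2.6}$$

**Proof of Lemma 2.3.** The first assertion is the usual martingale bound. Let $\eta_k=Z-\mathbb E_kZ-\Lambda_k$, so that $\mathbb E_ke^{\eta_k}=1$. Since $\Lambda_k$ does not depend on $X_k$,

$$\delta_k:=P_{S_k\cup\{k\}}\eta_k=P_{S_k\cup\{k\}}Z-P_{S_k}Z-P_{S_k}\Lambda_k.$$

Hence $\sum_k\delta_k=Z-\mathbb EZ-C_\pi$. By the conditional Jensen inequality, $P_{S_k}e^{\delta_k}\le P_{S_k}e^{\eta_k}=1$. We integrate the variables from the last to the first. If $j$ is the first index of $\pi$, we get

$$\mathbb E\exp(Z-\mathbb EZ-C_\pi)\le\mathbb E\exp\big(\mathbb E(\eta_j\mid X_j)\big)\le\mathbb Ee^{\eta_j}=1.\tag{2.7}$$

Next, generate a uniform ordering by ranking independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Given $U_k=s$, each other index belongs to $S_k$ independently with probability $s$. The conditional mean of $P_{S_k}\Lambda_k$ is therefore

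$$\mathbb E_k\prod_{j\ne k}\big(sI+(1-s)\mathbb E_j\big)\Lambda_k=T_s\Lambda_k,$$

where we used $\mathbb E_k\Lambda_k=\Lambda_k$. The operator $T_s$ is the same for every $k$. Integrating in $s$ and summing over $k$ gives the identity in (2.6). The inequality follows because $T_s$ is a mixture of conditional expectations. □

We return to the theorem. By (2.6) and the convexity of the exponential,

$$\mathbb Ee^{Z-\mathbb EZ-M}\le\frac1{n!}\sum_\pi\mathbb E\exp(Z-\mathbb EZ-C_\pi)\le1,$$

which is (2.1).

If equality holds, then (2.7) is an equality for every $\pi$, hence for every $j$. By strict convexity, $\eta_j$ is almost surely a function of $X_j$. So is $Z-\mathbb E_jZ=\eta_j-\mathbb E_j\eta_j$. Consequently, for any ordering,

$$Z-\mathbb EZ=\sum_kP_{S_k\cup\{k\}}(Z-\mathbb E_kZ)=\sum_k(Z-\mathbb E_kZ)$$

is a sum of functions of one variable. The converse follows from independence. □

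**Proof of Corollary 2.2.** Applying (1.2) conditionally gives $\Lambda_k(t)\le\ell_{v_k}(c_kt)$ for $t>0$. By (1.4) and (1.3), the sum $\sum_k\Lambda_k(t)$ is at most $h(t)$ in case (a), and at most $\Phi t^2/4$ in case (b).

The function $v\mapsto\ell_v(t)$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. So the sum is at most $n\ell_v(t)$ in case (c).

Theorem 2.1 and Chernoff's bound now give the results. The formula for the Legendre transform $h^*$, and the bound on its inverse used in (2.3), are Lemma 2.2 of Rio (2015) after rescaling. □

## 3 Comparison with the entropy method: small values of v

For bounded $Z$,

$$\Lambda_k(t)=t\int_0^t\big(s\Lambda_k'(s)-\Lambda_k(s)\big)s^{-2}\,ds.$$

Hence (2.1) always implies (1.6). In this section we show that the difference affects the constants, already for two-valued variables.

To obtain Corollary 2.2(a) or (b) from a termwise bound in (1.6), one must replace $\gamma$ and $\varphi$ by the least constants $\tilde\gamma(v)$ and $\tilde\varphi(v)$ such that, for all $t>0$,

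$$t\ell_v'(t)-\ell_v(t)\le vt^2/2+\tilde\gamma(v)t^3/3\quad\text{and}\quad t\ell_v'(t)-\ell_v(t)\le\tilde\varphi(v)t^2/4.$$

**Proposition 3.1.** *As $v$ tends to $0$,*

$$\gamma(v)\sim\frac{8}{9\log^2v},\qquad\liminf\frac{\tilde\gamma(v)}{\gamma(v)}\ge\frac{27}8,\qquad\liminf\frac{\tilde\varphi(v)}{\varphi(v)}\ge4.$$

**Remark 3.1.** Proposition 4.1 of Rio (2015) places the limit points of $\gamma(v)\log^2v$ between $3/4$ and $3/2$. The first assertion identifies the limit. The last one means that this use of (1.6) loses asymptotically a factor of at least $4$ in the exponent of Corollary 2.2(b).

**Proof of Proposition 3.1.** Let $L=\log(1/v)$. For fixed $\theta>1$ and $t=\theta L$, (1.2) gives

$$\ell_v(t)=(\theta-1)L+o(1),\qquad\ell_v'(t)=1-O(v^{\theta-1}).\tag{3.1}$$

Thus $t\ell_v'(t)-\ell_v(t)=L+o(1)$. Letting $\theta$ decrease to $1$, we obtain $\liminf L^2\tilde\gamma(v)\ge3$ and $\liminf L\tilde\varphi(v)\ge4$. Since $\varphi(v)\sim1/L$, it remains to estimate $\gamma$.

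Taking $\theta=3/2$ in (3.1) yields $\liminf L^2\gamma(v)\ge8/9$. For the upper bound, first let $t\le L/2$. Bennett's bound $\ell_v(t)\le v(e^t-1-t)$ gives

$$\ell_v(t)-vt^2/2\le ve^tt^3/6\le\sqrt v\,t^3/6.$$

For $t\ge L/2$, we use $\ell_v(t)\le(t-L)_+ +\log2$. The maximum of $(t-L)/t^3$ is $4/(27L^2)$. Hence

$$\gamma(v)\le\max\Big(\sqrt v,\ \frac8{9L^2}+\frac{48\log2}{L^3}\Big),$$

which completes the proof. □

## 4 Truncated moments: two-valued variables

The function $e^h$ is not the Laplace transform of a probability law when $K>0$. In this section we show that it is the Laplace transform of a signed law which can nevertheless serve for comparison.

Let $V>0$ and $K\ge0$. For real $r$ and $y$,

$$|e^{h(r+iy)}|=e^{h(r)-h''(r)y^2/2}.\tag{4.1}$$

We may therefore define

$$\rho(y)=\frac1{2\pi i}\int_{\Re z=r}e^{h(z)-yz}\,dz,$$

which does not depend on $r\ge0$. For each such $r$, the function $e^{ry}\rho(y)$ is in the Schwartz class, and $\int e^{zy}\rho(y)dy=e^{h(z)}$ for $\Re z\ge0$. If $K=0$, then $\rho$ is a normal density. If $K>0$, completing the cube gives

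$$\rho(y)=\Big(\frac2K\Big)^{1/3}\exp\Big(\frac{V^3}{3K^2}+\frac{Vy}K\Big)\operatorname{Ai}\Big(\Big(\frac2K\Big)^{1/3}\Big(y+\frac{V^2}{2K}\Big)\Big),$$

which changes sign infinitely often.

We use the setting of Remark 2.2, with $q_k=1-p_k$. For $p\in(0,1)$, put

$$\kappa(p)=(1-p)\max\{0,\ p(1-2p),\ 1/3-p\}.$$

**Theorem 4.1.** *Let $Z=f(X_1,\dots,X_n)$, where the $X_k$ are independent Bernoulli variables. Suppose that, at every point of $\{0,1\}^n$,*

$$\sum_kp_kq_k(D_kf)^2\le V,\qquad\sum_k\Big(\kappa(p_k)(D_kf)_+^3+\kappa(q_k)(-D_kf)_+^3\Big)\le K.\tag{4.2}$$

*Then, for any real $a$,*

$$\mathbb E(Z-\mathbb EZ-a)_+^{9/2}\le\int(y-a)_+^{9/2}\rho(y)\,dy.\tag{4.3}$$

*If $K>0$ and $N$ is a Poisson variable with mean $V^3/K^2$, then also*

$$\int(y-a)_+^{9/2}\rho(y)\,dy\le\mathbb E\Big(\frac KV(N-\mathbb EN)-a\Big)_+^{9/2}.\tag{4.4}$$

*Furthermore, let $x>0$, let $r>0$ solve $h'(r)=x$, and set $c_*=\Gamma(11/2)(2e/9)^{9/2}<5.42$. Then*

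$$\mathbb P(Z-\mathbb EZ\ge x)\le\frac{c_*\,e^{-h^*(x)}}{r\sqrt{2\pi h''(r)}}\le1.53\,\frac{e^{-h^*(x)}}{\sqrt{h^*(x)}}.\tag{4.5}$$

**Remark 4.1.** Let $p_0=(3-\sqrt3)/6$, so that $p_0(1-p_0)=1/6$ and $p_0/(1-p_0)=2-\sqrt3$. If $D_kf\ge0$, then (1.1) holds with $c_k=q_kD_kf$ and $v_k=p_k/q_k$. Moreover $\kappa(p_k)=q_k^3\gamma(v_k)$ for $p_k\ge p_0$.

Hence (4.2) is exactly the hypothesis of Corollary 2.2(a) if all the $p_k$ lie in $[p_0,1-p_0]$, or if $f$ is nondecreasing and all the $p_k$ are at least $p_0$. For $p<p_0$, the constant $\kappa(p)$ is larger than Rio's, and Theorem 4.1 does not contain Corollary 2.2(a).

**Remark 4.2.** The moment comparison also applies to weighted sums of centered variables $X_k\le1$. Indeed, let $\phi'''\ge0$. The quadratic polynomial which agrees with $\phi$ at $1$ and is tangent to it at $-v_k$ lies above $\phi$ on $(-\infty,1]$. So one may replace $X_k$ by the centered variable with values $1$ and $-v_k$, as in Bentkus (2004).

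If all the $v_k$ lie in $[2-\sqrt3,1]$, the two-valued sum and the two comparison laws have the same first three moments. The Poisson jump $K/V$ is then a weighted mean of the numbers $c_k(1-v_k)$. In the Poisson comparisons of Bentkus (2004) and Pinelis (2014), the jump is the largest weight.

**Remark 4.3.** The exponent $9/2$ in (4.3) cannot be replaced by $4$. Take $n=1$, $p_1=p_0$, $\xi=X_1-p_0$, $V=\mathbb E\xi^2$ and $K=\mathbb E\xi^3$. Let $\Delta(a)$ be the right side minus the left side of (4.3), with exponent $4$. For $\Re z>0$,

$$\int e^{za}\Delta(a)\,da=24z^{-5}\big(e^{h(z)}-\mathbb Ee^{z\xi}\big).$$

The fourth cumulant of $\xi$ vanishes, so this function is entire. If $\Delta$ were nonnegative, Landau's theorem (Widder (1941), Chapter II) would make the integral converge for every $z$. The function would then be bounded on every vertical line, which contradicts (4.1) for $r<-V/K$. We do not know the best exponent in $(4,9/2]$.

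**Proof of Theorem 4.1.** Fix $a$ and put $\alpha=9/2$. By Laplace inversion, for any $r>0$,

$$u(x):=\int(x+y-a)_+^\alpha\rho(y)\,dy=\frac{\Gamma(\alpha+1)}{2\pi i}\int_{\Re z=r}e^{h(z)+z(x-a)}\frac{dz}{z^{\alpha+1}}.\tag{4.6}$$

With $h=0$, the contour integral equals $(x-a)_+^\alpha$. The proof rests on two lemmas. The first says that the negative part of $\rho$ costs only half a derivative.

**Lemma 4.2.** *For any $V>0$ and $K\ge0$, the function $u$ is smooth, and $u^{(j)}\ge0$ for $0\le j\le5$.*

**Proof of Lemma 4.2.** By (4.1), we may differentiate under the contour integral. Taking $r=1$ shows that $u^{(j)}(x)=O(e^x)$, so all derivatives vanish at $-\infty$. It thus suffices to prove that $u^{(5)}\ge0$. By (4.6), this will follow if $z^{-1/2}e^{h(z)}$ is the Laplace transform of a nonnegative function on $\Re z>0$.

The function $w=\operatorname{Ai}^2$ satisfies $w'''=4yw'+2w$. Integrating by parts, we find that $W(z)=\int e^{zy}w(y)dy$ satisfies $4zW'=(z^3-2)W$. Hence

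$$\int e^{zy}\operatorname{Ai}^2(y)\,dy=Cz^{-1/2}e^{z^3/12},\qquad C>0,$$

a known identity (see Okounkov (2002)). After rescaling, $z^{-1/2}e^{Kz^3/6}$ is the Laplace transform of a nonnegative function when $K>0$. When $K=0$, take $(\pi|y|)^{-1/2}\mathbf 1_{y<0}$ instead. Convolution with a normal density supplies the factor $e^{Vz^2/2}$. □

**Lemma 4.3.** *Let $0<p<1$ and $q=1-p$. If $\omega\in C^3[0,1]$ and $\omega',\omega'',\omega'''\ge0$, then*

$$pq\int_0^1\omega(y)\,dy\le pq\big(q\omega(0)+p\omega(1)\big)+\frac{\kappa(p)}2\big(q\omega'(0)+p\omega'(1)\big).$$

**Proof of Lemma 4.3.** Let $J(\omega)$ be the right side minus the left side. By Taylor's formula at $0$, the function $\omega$ is a constant plus a nonnegative mixture of $y$ and of the functions $(y-\tau)_+^2$, $0\le\tau\le1$. Now $J(1)=0$ and

$$2J(y)=\kappa(p)-pq(1-2p)\ge0.$$

With $\sigma=1-\tau$,

$$J\big((y-\tau)_+^2\big)=p\sigma\big(\kappa(p)-q\sigma(\sigma/3-p)\big).$$

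The function $q\sigma(\sigma/3-p)$ is convex in $\sigma$. On $[0,1]$ it is therefore at most $\max\{0,q(1/3-p)\}\le\kappa(p)$, which proves the lemma. □

We now prove (4.3) by interpolating along the noise operator, in the spirit of Bobkov, Götze and Houdré (2001). Put $F_s=T_s(f-\mathbb EZ)$, so that $F_0=0$ and $F_1=f-\mathbb EZ$. From (2.5),

$$s\,\partial_sF_s=\sum_k(F_s-\mathbb E_kF_s),\qquad D_kF_s=s\,T_sD_kf.\tag{4.7}$$

Define the convex functions $A_k(d)=p_kq_kd^2$ and $B_k(d)=\kappa(p_k)d_+^3+\kappa(q_k)(-d)_+^3$. By (4.7), Jensen's inequality and (4.2),

$$\sum_kA_k(D_kF_s)\le s^2V,\qquad\sum_kB_k(D_kF_s)\le s^3K.\tag{4.8}$$

Let $u_s$ be the contour integral (4.6) with parameters $(1-s^2)V$ and $(1-s^3)K$. By dominated convergence, $u_s(x)$ is jointly continuous on $[0,1]\times\mathbb R$. For $s<1$, Lemma 4.2 applies to $u_s$, and

$$\partial_su_s=-sVu_s''-\tfrac12s^2Ku_s'''.\tag{4.9}$$

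Fix $s\in(0,1)$, an index $k$ and the other coordinates. Let $F^0$ and $F^1$ be the two values of $F_s$, and let $d=F^1-F^0$. If $d\ge0$, apply Lemma 4.3 to $\omega(y)=u_s''(F^0+dy)$ with $p=p_k$. If $d<0$, apply it after exchanging the two values and replacing $p_k$ by $q_k$. In both cases,

$$\begin{aligned}\mathbb E_k\big[u_s'(F_s)(F_s-\mathbb E_kF_s)\big]&=p_kq_kd\,\big(u_s'(F^1)-u_s'(F^0)\big)\\&\le A_k(d)\,\mathbb E_ku_s''(F_s)+\tfrac12B_k(d)\,\mathbb E_ku_s'''(F_s).\end{aligned}$$

The increment $d$ does not depend on $X_k$, and $u_s''$ and $u_s'''$ are nonnegative. Taking expectations, summing over $k$ and using (4.7) and (4.8), we obtain

$$\mathbb E\big[u_s'(F_s)\,\partial_sF_s\big]\le\mathbb E\big[sVu_s''(F_s)+\tfrac12s^2Ku_s'''(F_s)\big].$$

Together with (4.9), this shows that $\mathbb Eu_s(F_s)$ is nonincreasing in $s$. Its values at $s=1$ and $s=0$ are the two sides of (4.3).

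Next we prove (4.4). Let $b=K/V$ and $Y_s=b(N_s-\mathbb EN_s)$, where $(N_s)$ is a Poisson process of rate $V/b^2$. Let $w_s$ be given by (4.6) with parameters $(1-s)V$ and $(1-s)K$. Its derivatives of order at most four are $O(e^x)$, uniformly in $s$, which justifies differentiation under the expectation. For $s<1$,

$$\frac d{ds}\mathbb Ew_s(Y_s)=\frac V{b^2}\,\mathbb E\Big[w_s(Y_s+b)-\sum_{j=0}^3\frac{b^j}{j!}w_s^{(j)}(Y_s)\Big]\ge0,$$

because $w_s^{(4)}\ge0$. Comparing $s=0$ with $s=1$ gives (4.4).

Finally, take $a=x-\alpha/r$, as in Pinelis (1994). By Markov's inequality and (4.3), the probability in (4.5) is at most $(r/\alpha)^\alpha u(0)$. Using (4.1) and $|z|\ge r$ in (4.6), we get

$$u(0)\le\frac{\Gamma(\alpha+1)\,e^{h(r)-rx+\alpha}}{r^{\alpha+1}\sqrt{2\pi h''(r)}}.$$

Since $h^*(x)=rx-h(r)$, this is the first bound in (4.5). The second follows from

$$r^2h''(r)=Vr^2+Kr^3\ge Vr^2+\tfrac23Kr^3=2h^*(x)$$

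and from $c_*/\sqrt{4\pi}<1.53$. □

## 5 An example

We illustrate the results on a soft maximum of weighted sums. Let the $X_k$ be independent Bernoulli variables with parameter $p<1/2$, and let $q=1-p$. Given a finite set $\mathcal C\subset[0,1]^n$, positive numbers $m_c$ and $\beta>0$, define

$$Z=\frac1\beta\log\sum_{c\in\mathcal C}m_c\exp\Big(\beta\sum_kc_kX_k\Big),\qquad\theta=\frac{e^\beta-1}\beta.$$

Write $\langle\cdot\rangle$ for the mean over $c$ with weights proportional to the terms of this sum. The increment $D_kf$ equals $\beta^{-1}\log\langle e^{\beta c_k}\rangle$ if $X_k=0$, and $-\beta^{-1}\log\langle e^{-\beta c_k}\rangle$ if $X_k=1$. In both cases,

$$0\le D_kf\le\min(1,\theta\langle c_k\rangle).\tag{5.1}$$

Suppose first that $\sum_kc_k^2\le1$ for every $c\in\mathcal C$, as for the normalized indicators of sets of different sizes. Then $\sum_k(D_kf)^2\le\theta^2$, and Corollary 2.2(b) yields

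$$\mathbb P(Z-\mathbb EZ\ge x)\le\exp\Big(-\frac{x^2\log(q/p)}{\theta^2(q-p)}\Big).\tag{5.2}$$

Up to the factor $\theta^2$, which tends to $1$ as $\beta\to0$, this is the Kearns–Saul bound for a single sum. It does not depend on $n$ or on the size of $\mathcal C$. Inequality (1.7) gives only $\exp(-2x^2/\theta^2)$, and the ratio of the two exponents tends to infinity as $p\to0$.

Suppose next that $\sum_kc_k\le m$ for every $c\in\mathcal C$, as for paths or matchings with at most $m$ edges. Put $H=\theta m$. By (5.1), the increments lie in $[0,1]$ and add up to at most $H$. By (2.4) and the convexity of the log-Laplace transform,

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le H\log\mathbb Ee^{t(X_1-p)}.$$

Hence, for $0<u<q$,

$$\mathbb P(Z-\mathbb EZ\ge Hu)\le\exp\Big(-H\Big[(p+u)\log\frac{p+u}p+(q-u)\log\frac{q-u}q\Big]\Big).\tag{5.3}$$

Inequality (1.7) applies with $R=H$, Inequality (1.8) with $V=Hpq$ and $b=q$, and Theorem 4.1 with $V=Hpq$ and $K=H\kappa(p)$. The table gives the resulting bounds on $\mathbb P(Z-\mathbb EZ>x)$ for $p=1/4$ and $H=400$.

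| Inequality | $x=20$ | $x=40$ | $x=60$ |
|---|---|---|---|
| (1.7) | $0.14$ | $3.4\times10^{-4}$ | $1.5\times10^{-8}$ |
| (1.8) | $0.082$ | $7.7\times10^{-5}$ | $1.6\times10^{-9}$ |
| (5.3) | $0.077$ | $5.0\times10^{-5}$ | $4.0\times10^{-10}$ |
| (4.5), first bound | $0.073$ | $2.4\times10^{-5}$ | $1.5\times10^{-10}$ |

At these three levels, (4.5) is smaller even than the Chernoff bound (5.3) for a sum of 400 Bernoulli variables.
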